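# A Short Proof of Universal Entropy Estimation Via Block Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cai, Kulkarni, and Verdú estimate the entropy rate of a source by cutting the Burrows–Wheeler transform of its output into segments and averaging their empirical entropies. We give a short proof of their theorem that this estimate converges almost surely for every stationary ergodic source on a finite alphabet. The proof covers every segment length $w(n)$ with $w(n)\to\infty$ and $w(n)/n\to0$. It treats the estimate as a maximized likelihood and compares it directly with ergodic averages. It needs no auxiliary estimator, no source code, and no Shannon–McMillan–Breiman theorem. For stationary, irreducible, aperiodic Markov sources of finite order, with $w(n)$ of order $\sqrt n$, the same comparison and a known multinomial inequality improve their mean-square error bound from $O(\log^2 n/n)$ to $O(1/n)$.**

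***Index Terms*—Block sorting, Burrows–Wheeler transform (BWT), entropy estimation, ergodic theorem, maximum likelihood.**

## I. Introduction

The problem of measuring the entropy of an unknown source from its output goes back to Shannon [14]. Many estimators for sources with memory come from universal compression. The match-length estimators of [16] and [12], for example, are modeled on the Lempel–Ziv algorithm.

The Burrows–Wheeler transform (BWT) [5] offers another approach, because it brings together symbols with similar contexts. Its use in compression is analyzed in [9], [13], and recently [10]. Cai, Kulkarni, and Verdú [6] cut the transformed sequence into segments of length $w(n)$ and average the empirical entropies of the segments. Their main theorem [6, Theorem 1] states that, for $w(n)=cn^\gamma$ with $0<\gamma<1$, the result converges almost surely to the entropy rate of any stationary ergodic source on a finite alphabet.

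The upper bound in [6] introduces a second estimator, which discards some segments and fuses the others, and compares its counts with those of the empirical Markov estimator. The lower bound builds a prefix code, applies Barron's pointwise converse [3], and then invokes the Shannon–McMillan–Breiman (SMB) theorem. The shortest other route we know combines the fixed-block inequality of Kärkkäinen and Puglisi [11, Lemma 4] with the universality criterion in [8, Theorem 2]. It shortens the upper bound, but it still needs the code, the converse, and the SMB theorem.

Our proof obtains both bounds from one identity, which writes the estimate as a likelihood maximized over a family of product distributions. Choosing one member of the family gives the upper bound. Summing over the possible maximizers gives the lower bound. Each comparison ends directly at an ergodic average.

The ingredients are known, and our contribution is this shorter arrangement of them. The use of bad segments, and of reversibility for the lower bound, comes from [6]. The sum of maximized likelihoods is Shtarkov's [15], and we bound it by counting types [7]. Comparing with both finite and infinite pasts is the sandwich method of Algoet and Cover [2]. They apply it to the probability of the sample, whereas we apply it to the estimator itself.

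We use the following notation. The source $(Z_t)$ is stationary and ergodic, with law $q$, on a finite ordered alphabet $\chi$. We extend it to all integer times, which preserves both properties. Write $Z_s^t=Z_s\cdots Z_t$ and $Z^n=Z_1^n$. Logarithms are to base 2, and the entropy rate is $H(q)=\lim_n H(Z^n)/n$. For $0\le m\le\infty$, put

$$L_{n,m}=-\sum_{t=1}^n\log q(Z_t\mid Z_{t-m}^{t-1}).\tag{1}$$

The terms of this sum are nonnegative, stationary, and ergodic, with mean $H_m=H(Z_1\mid Z_{1-m}^0)\le\log|\chi|$. Birkhoff's ergodic theorem therefore gives

$$\frac1nL_{n,m}\to H_m\quad\text{a.s.},\qquad 0\le m\le\infty.\tag{2}$$

We also use the standard fact

$$\lim_{m\to\infty}H_m=H_\infty=H(q).\tag{3}$$

Indeed, $q(\cdot\mid Z_{1-m}^0)\to q(\cdot\mid Z_{-\infty}^0)$ a.s. by martingale convergence. Since entropy is bounded and continuous, $H_m\to H_\infty$. The chain rule $H(Z^n)=H_0+\dots+H_{n-1}$ then identifies the limit as $H(q)$.

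Section II describes the estimator and states the likelihood identity. Section III proves the main theorem and then the rate for Markov sources. Section IV relates the argument to coding.

## II. Algorithm

### A. The Burrows–Wheeler Transform

As in the estimator of [6], the transform is applied to the reversed sequence, without an end-of-file symbol. For $z\in\chi^n$, form the $n$ rows

$$r_t=z_{t-1}z_{t-2}\cdots z_1\,z_n\cdots z_t,\qquad 1\le t\le n.$$

Sort them lexicographically, breaking ties by $t$. The last column of the sorted table is the output $y=y(z)$. We need two classical properties [5].

**(B1)** Row $r_t$ contributes the symbol $z_t$ to $y$. If $t>m$, the row begins with the *context* $z_{t-1}\cdots z_{t-m}$, and such rows appear in lexicographic order of their contexts.

**(B2)** Each $y\in\chi^n$ is the output of at most $n$ sequences.

Property (B1) is immediate. For (B2), suppose the first $i<n$ columns of the table are known. Placing $y$ in front of them turns the first $i$ symbols of each $r_t$ into the first $i+1$ symbols of $r_{t+1}$, where $r_{n+1}=r_1$. Sorting these words gives the first $i+1$ columns. By induction from $i=0$, the output determines the whole table, and $z$ reversed is one of its $n$ rows.

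### B. The Entropy Estimator as a Likelihood

Let $1\le w\le n$. Divide the positions of $y$ into $k=\lceil n/w\rceil$ consecutive segments $I_1,\dots,I_k$ of length $w$, the last possibly shorter. Let $N_j(a)$ count the occurrences of $a$ in segment $j$, and set $\hat\theta_j(a)=N_j(a)/|I_j|$. With $0\log0=0$, the estimator of [6] is

$$\hat H_n(z)=-\frac1n\sum_{j=1}^k\sum_{a\in\chi}N_j(a)\log\hat\theta_j(a).\tag{4}$$

Any list $\theta=(\theta_1,\dots,\theta_k)$ of distributions on $\chi$ defines a distribution on $\chi^n$,

$$P_\theta(y)=\prod_{j=1}^k\prod_{i\in I_j}\theta_j(y_i).$$

Taking logarithms, with $D$ denoting relative entropy, gives

$$-\log P_\theta(y)=n\hat H_n(z)+\sum_{j=1}^k|I_j|\,D(\hat\theta_j\|\theta_j).\tag{5}$$

Since $D\ge0$, every $z$ satisfies

$$2^{-n\hat H_n(z)}=P_{\hat\theta}(y)=\max_\theta P_\theta(y).\tag{6}$$

## III. Performance Analysis

Write $\hat H_n=\hat H_n(Z^n)$ and $Y=y(Z^n)$.

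### A. Stationary Ergodic Sources

The following statement contains [6, Theorem 1], which is the case $w(n)=cn^\gamma$ rounded to an integer.

*Theorem 1:* Let $q$ be a stationary ergodic source on a finite alphabet. If the segment length satisfies $w(n)\to\infty$ and $w(n)/n\to0$, then

$$\lim_{n\to\infty}\hat H_n=H(q)\quad\text{a.s.}$$

*Proof:* **Upper bound.** Fix a finite $m$. Call a segment *good* if all its rows $r_t$ have $t>m$ and share one context of length $m$. Call it *bad* otherwise. Only $m$ rows have $t\le m$. Among the other rows, by (B1), the context changes fewer than $|\chi|^m$ times. So at most $b=|\chi|^m+m$ segments are bad.

On a good segment, let $\theta_j^*$ be the conditional law under $q$ of the next symbol given that segment's context. On a bad segment, let $\theta_j^*$ be uniform. A symbol $Z_t$ in a good segment contributes to $-\log P_{\theta^*}(Y)$ exactly the $t$th term of (1). Each of the at most $bw$ other symbols contributes $\log|\chi|$. The terms of (1) are nonnegative, so (6) gives

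$$n\hat H_n\le-\log P_{\theta^*}(Y)\le L_{n,m}+bw\log|\chi|\quad\text{a.s.}\tag{7}$$

By (2) and $w/n\to0$, we get $\limsup_n\hat H_n\le H_m$ a.s. for every finite $m$. By (3), $\limsup_n\hat H_n\le H(q)$ a.s.

**Lower bound.** The maximizer $\hat\theta$ is determined by $k|\chi|$ counts in $\{0,\dots,w\}$. It therefore ranges over a set $\Theta$ of at most $(w+1)^{k|\chi|}$ lists. By (6) and (B2),

$$\sum_{z\in\chi^n}2^{-n\hat H_n(z)}\le\sum_{\theta\in\Theta}\sum_{z\in\chi^n}P_\theta(y(z))\le n(w+1)^{k|\chi|}=:K_n.\tag{8}$$

Here $\log K_n=o(n)$, because $k\le2n/w$ and $w\to\infty$.

The chain rule gives $2^{-L_{n,\infty}}=q(Z^n\mid Z_{-\infty}^0)$ a.s. When we take the expectation given $Z_{-\infty}^0$, this probability cancels, and

$$E\left[2^{L_{n,\infty}-n\hat H_n}\right]=E\left[\frac{2^{-n\hat H_n(Z^n)}}{q(Z^n\mid Z_{-\infty}^0)}\right]\le\sum_{z\in\chi^n}2^{-n\hat H_n(z)}\le K_n.\tag{9}$$

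For $\epsilon>0$, Markov's inequality bounds the probability of $n\hat H_n\le L_{n,\infty}-n\epsilon$ by $K_n2^{-n\epsilon}$, which is summable in $n$. The Borel–Cantelli lemma, (2), and (3) now give $\liminf_n\hat H_n\ge H(q)-\epsilon$ a.s. Let $\epsilon\downarrow0$ along a sequence. □

*Remark:* The segments need not be equal, and their boundaries may be any function of $z$. It suffices that there be at most $k(n)=o(n)$ segments, each of length at most $w(n)=o(n)$. The upper bound is unchanged. For the lower bound, the array $(N_j(a))$, padded with zeros to $k$ rows, determines both the boundaries and $\hat\theta$. Its entries sum to $n$, so there are at most $\binom{n+k|\chi|}{k|\chi|}=2^{o(n)}$ arrays. Summing over these in (8) again gives $\log K_n=o(n)$.

### B. Finite Memory Sources

This subsection is not needed for Theorem 1. It shows that the same two comparisons also give a rate.

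For Markov sources and $w(n)=c\sqrt n$, [6, Theorem 2] bounds the mean-square error by $O(\log^2n/n)$, and its authors suggest that a faster rate may hold. We remove the logarithmic factor. The only additional tool beyond basic Markov chain theory is the following case of Agrawal's inequality [1, Theorem I.3].

*Lemma 1 (Agrawal):* If $\hat p$ is the empirical distribution of $u\ge1$ independent samples from a distribution $p$ on $\chi$, then

$$E\left[2^{uD(\hat p\|p)/2}\right]\le2^{|\chi|-1}.$$

*Theorem 2:* Let $q$ be a stationary Markov source of finite order $d$ on a finite alphabet. Assume that its chain of contexts is irreducible and aperiodic on the contexts of positive probability. There is a constant $C$, depending only on the source, such that for $n>d$ and $1\le w\le n$,

$$E\left[(\hat H_n-H(q))^2\right]\le C\left(\frac1w+\frac wn\right)^2.\tag{10}$$

In particular, the mean-square error is $O(1/n)$ when $w(n)$ is of order $\sqrt n$.

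*Proof:* All implied constants depend only on the source. Take $m=d$, so that $H_m=H(q)$. The terms of $L_{n,d}$ are almost surely bounded. Their covariances decay geometrically, because the transition probabilities of a finite irreducible aperiodic chain converge geometrically to its stationary law [4]. Hence

$$E\left[(L_{n,d}-nH(q))^2\right]=O(n).\tag{11}$$

Let $b$ and $\theta^*$ be as in the upper bound of Theorem 1. Write $\Delta_\theta(y)$ for the sum of divergences in (5), and put $\Delta=\Delta_{\theta^*}(Y)\ge0$. The sums $-\log P_{\theta^*}(Y)$ and $L_{n,d}$ differ in at most $bw$ bounded terms, so (5) gives

$$n\hat H_n=L_{n,d}-\Delta+O(w)\quad\text{a.s.}\tag{12}$$

It remains to bound $\Delta$. For any $z$ with $q(z)>0$, keep only those factors of $q(z)$ that belong to good segments. This gives

$$q(z)\le|\chi|^{bw}P_{\theta^*}(y(z)).$$

Each $\theta_j^*$ is either uniform or one of at most $|\chi|^d$ transition laws. Thus $\theta^*$ ranges over a set $\Theta^*$ of at most $(|\chi|^d+1)^k$ lists. For a fixed $\theta$, the symbols are independent under $P_\theta$ and identically distributed within each segment, so Lemma 1 applies to the $k$ segments separately. Using (B2) as in (8), we obtain

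$$
\begin{aligned}
E\left[2^{\Delta/2}\right]&\le n|\chi|^{bw}\sum_{\theta\in\Theta^*}\ \sum_{y:\,P_\theta(y)>0}P_\theta(y)\,2^{\Delta_\theta(y)/2}\\
&\le n|\chi|^{bw}\,(|\chi|^d+1)^k\,2^{k|\chi|}=:2^A.
\end{aligned}
$$

Since $w+n/w\ge2\sqrt n$, we have $A=O(w+n/w)$. Markov's inequality gives $\Pr[\Delta>2A+x]\le2^{-x/2}$ for $x\ge0$, and therefore $E[\Delta^2]=O((w+n/w)^2)$. Combining this with (11) and (12), and dividing by $n^2$, proves (10). □

## IV. Connections to Data Compression

Inequality (8) is Kraft's inequality for the idealized lengths $n\hat H_n(z)+\log K_n$. In [6], an inequality of this kind is reached by specifying an encoder, checking that it is prefix-free, and accounting for its redundancy. Here it follows directly from (6) and (B2), so no encoder is needed.

The coding argument then makes two further comparisons. Barron's converse compares the code length with $-\log q(Z^n)$. The SMB theorem, in the proof of [2], compares $-\log q(Z^n)$ with $L_{n,\infty}$. Inequality (9) passes from the estimator to $L_{n,\infty}$ in one step, because (8) holds whatever the distribution of $Z^n$, including its distribution given the infinite past. The limit of $-\frac1n\log q(Z^n)$ is therefore never required.
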